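# Sparse Polynomial Regression on the Unit Cube without the Degree in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse polynomial regression predicts a response, such as the execution time of a program, from a few products of many features. With $p$ arbitrarily dependent features and degree $d$, known methods take time about $p^{d}$, or at best about $p^{\sqrt d}$. We remove the degree from the exponent. Let the features have any joint distribution on $[0,1]^p$, and let the loss be convex with bounded scale. Suppose that some bounded multi-affine function of $s$ monomials, such as an $s$-term polynomial with absolute coefficient sum at most one, has expected loss at most $\lambda$ at every input. We learn a predictor of risk at most $\lambda+\epsilon$ in time $(2pd)^{O(m)}$ from $(2d)^{O(m)}\log p$ samples, where $m=s\log(2s/\epsilon)$. This covers least squares with constant noise variance, and relative error when the response is bounded away from zero. In the least squares case, we also select the relevant features exactly if none is nearly redundant. We recover the monomials of an $s$-term polynomial if no term is negligible and the distribution is stable under slightly shrinking one feature. For the multi-affine class, statistical query lower bounds show that the exponent is optimal up to a factor $\log s$ at constant accuracy, and that its dependence on $\epsilon$ cannot be removed.

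## 1 Introduction

The running time of a program is built from products and sums. Nested loops multiply their trip counts, consecutive blocks add their costs, and a guard switches a block on when all of its flags are set. Huang et al. [11] turned this observation into the SPORE methodology. They record hundreds of program features, rescale them to $[0,1]$, and fit a polynomial with only a few terms.

The computational obstacle is the search for those terms. There are $\binom{p+d}{d}$ candidates, so a full expansion is affordable only at low degree. SPORE-LASSO first screens the features linearly, and its guarantee needs an irrepresentability condition and a non-degenerate linear projection of the response. SPORE-FoBa grows terms greedily in order to reach higher degrees, and it is given no guarantee. Yet program features can be as dependent as the program makes them. This leaves a basic question: *can a polynomial with few terms and high degree be learned efficiently, with no assumption on the dependence among the features?*

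In this paper, we answer yes for features in $[0,1]$, bounded coefficients, and a noise level that is bounded at every input. For a fixed number of terms, accuracy and loss scale, our algorithm runs in time polynomial in both $p$ and $d$, and its sample size is logarithmic in $p$. With polylogarithmically many terms, inverse polynomial accuracy and degree up to $2^p$, it runs in quasi-polynomial time. The earlier general bounds are exponential in a power of $p$ as soon as $d$ is a power of $p$.

The method fits ratios of low-degree polynomials in the logarithms of the features. Under the further conditions of Section 3.2.2, it also returns the relevant features and the explicit polynomial.

**Related Work.** Andoni et al. [3] learn sparse polynomials of independent uniform or Gaussian features, in polynomial time multiplied by a function of $d$. Andoni, Dudeja, Hsu and Vodrahalli [2] take logarithms to learn one monomial of correlated Gaussian features. After taking logarithms, one monomial is a generalized linear model, to which [12] applies. These approaches do not handle several monomials under an arbitrary distribution.

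Low-degree polynomial regression [13] does handle that case, with an exponent of about $\sqrt d$. To our knowledge this is the best previous bound in our setting. No fixed basis expansion can remove the degree: a linear space that approximates every conjunction of $p$ bits within $1/3$ has dimension $2^{\Omega(\sqrt p)}$ [17]. For Boolean features without noise, functions of $s$ conjunctions are learnable in time $p^{O(s)}$ [10]. Our result extends that bound to real features and noisy responses, at a logarithmic cost in the exponent.

We build on several earlier ideas. Putting rational approximations over a common denominator is due to Beigel, Reingold and Spielman [5]. Klivans, O'Donnell and Servedio [16] used it to learn functions of a few low-weight halfspaces without noise; see [1, 18] for recent work on unrestricted weights. Our approximation of $e^{-t}$ is that of Cody, Meinardus and Varga [8]. Minimizing a convex surrogate and then removing the region it has solved comes from Diakonikolas, Gouleakis and Tzamos [9], whose guarantee for Massart noise has the same form as ours. The update rule is exponentiated gradient [15]. The recovery of monomials uses annihilating filters, as in sparse interpolation [6], at points close to the data, as in [4]. The new step is a convex, noise-tolerant way to fit a ratio of unknown polynomials, together with a representation that puts sparse polynomials within its reach.

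## 2 Overview of Our Approach

The approach has four steps.

First, the *logarithm* step writes each monomial as $e^{-t}$, where $t$ is a nonnegative linear form in the transformed features. The degree now only affects the range of $t$.

Second, the *ratio* step replaces $e^{-t}$ by the reciprocal of a Taylor polynomial of $e^t$. The error is small on the entire half-line, so the Taylor degree does not depend on $d$. The whole model becomes a ratio $N/D$ of low-degree polynomials.

Third, the *weighting* step multiplies the loss of $N/D$ by $D$. The product is jointly convex in $N$ and $D$.

Finally, the *peeling* step corrects the bias that this weighting introduces. A fitted ratio is only reliable where its denominator is large. We therefore give it a share of the final prediction proportional to its denominator, and fit later ratios to what remains.

Throughout, $p\ge2$ and $\|\cdot\|$ is the $L^2$ norm under the law of the features. Arithmetic, logarithms, exponentials and evaluations of the loss have unit cost.

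## 3 Sparse Polynomial Model

For $\alpha\in\mathbb N^p$, write $x^\alpha=\prod_j x_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. For integers $s,d\ge1$, let $\mathcal F(s,d)$ consist of the functions

$$f(x)=G(x^{\alpha_1},\dots,x^{\alpha_s}),\qquad |\alpha_i|\le d, \tag{1}$$

where $G$ is affine in each argument and $|G|\le1$ on $\{0,1\}^s$. The function $G$ and the exponents are unknown.

This class contains every polynomial $\sum_{i\le s}c_ix^{\alpha_i}$ of degree at most $d$ with $\sum_i|c_i|\le1$. After scaling, it also contains any cost expression obtained by sequencing and nesting $s$ loops whose trip counts are monomials. Such an expression can have exponentially many terms when multiplied out.

### 3.1 Polynomial Expansions and an Alternative

The usual expansion consists of the monomials of degree at most $d$ in $x$. We use a different one. For an integer $r\ge1$, put $m=rs$ and

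$$u_j(x)=\min\{1,\ r^{-1}\log(1/x_j)\},$$

with $u_j=1$ when $x_j=0$. There are $M=\binom{p+m}{m}$ multi-indices $a$ with $|a|\le m$. For a probability vector $\theta$ on the $2M$ pairs $(a,\pm)$, define

$$D_\theta=\sum_a(\theta_{a,+}+\theta_{a,-})\,u^a,\qquad N_\theta=\sum_a(\theta_{a,+}-\theta_{a,-})\,u^a .$$

These functions satisfy $|N_\theta|\le D_\theta\le1$.

**Lemma 3.1.** *Let $K=(ed)^m$. For every $f\in\mathcal F(s,d)$ there is a probability vector $\theta^*$ such that, everywhere on $[0,1]^p$,*

$$D_{\theta^*}\ge 1/K,\qquad |N_{\theta^*}/D_{\theta^*}-f|\le 4s\,2^{-r}.$$

The degree $d$ appears in the lower bound on the denominator, but not in the number of basis functions. All proofs are in the supplementary material below.

### 3.2 Rational Fitting and Two Algorithms

#### 3.2.1 Ratio-Peel: Prediction

We observe independent copies of a pair $(X,Y)$ and assume the following.

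1. $X$ takes values in $[0,1]^p$.
2. The loss $\ell(z,y)$ is convex in $z\in[-1,1]$, with a subgradient $\ell'(z,y)$.
3. There are a function $b$ and a number $B\ge1$ with $|\ell(z,y)|\le b(y)$, $|\ell'(z,y)|\le b(y)$ and $\mathbb E[b(Y)^2\mid X]\le B^2$.
4. There are $f\in\mathcal F(s,d)$ and $\lambda\in\mathbb R$ with $\mathbb E[\ell(f(X),Y)\mid X]\le\lambda$ almost surely.

For a target accuracy $\epsilon\in(0,1]$, set $\epsilon_0=\epsilon/6$ and $r=\lceil\log_2(4sB/\epsilon_0)\rceil$. With $m$, $M$ and $K$ as above, set

$$n=\Big\lceil\Big(\frac{6B}{\epsilon_0}\Big)^4K^2\log(2M)\Big\rceil,\qquad \kappa=\frac{4BK}{n\epsilon_0},\qquad \beta=\frac1B\sqrt{\frac{\log(2M)}{18n}}. \tag{2}$$

---

**Algorithm 1** Ratio-Peel

**Input:** samples $(X_t,Y_t)_{t\le 2n}$, loss $\ell$, and $s,d,B,\epsilon$

**Output:** a predictor $h:[0,1]^p\to[-1,1]$

1. For each $\lambda_0$ in a grid on $[-B,B]$ of spacing $\epsilon_0$, with both endpoints included:
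   - Let $\theta_1$ be uniform, $w_1\equiv1$ and $h_1\equiv0$.
   - For $t=1,\dots,n$, put $z=N_{\theta_t}(X_t)/D_{\theta_t}(X_t)$ and
   $$\Gamma_t(a,\pm)=w_t(X_t)\,u(X_t)^a\big[\ell(z,Y_t)-\lambda_0-2\epsilon_0+(\pm1-z)\,\ell'(z,Y_t)\big],$$
   $$\theta_{t+1}\propto\theta_t\,e^{-\beta\Gamma_t},\qquad h_{t+1}=h_t+\kappa w_tN_{\theta_t},\qquad w_{t+1}=w_t(1-\kappa D_{\theta_t}).$$
   - Keep $h_{n+1}$ as a candidate.
2. Return the candidate with the smallest average loss on the last $n$ samples.

---

The update of $\theta_t$ is coordinatewise. The functions $h_t$ and $w_t$ are stored through $\theta_1,\dots,\theta_{t-1}$. The value $w_t(x)$ is the share of the prediction at $x$ that has not yet been assigned.

**Theorem 3.2.** *Under Conditions 1–4, let $m=s\lceil\log_2(24sB/\epsilon)\rceil$. Ratio-Peel uses $(2d)^{O(m)}\log p$ samples and time $(2pd)^{O(m)}$, and its output satisfies*

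$$\mathbb E\,\ell(h(X),Y)\le\lambda+\epsilon .$$

*The expectation is over the training data and a fresh pair $(X,Y)$. The algorithm does not need to know $\lambda$.*

**Remark.** Condition 1 allows discrete features, duplicated features and arbitrary deterministic relations. Nonnegativity matters, since one monomial of $\pm1$ features with noise is already a noisy parity. Conditions 2 and 3 hold for the usual regression losses.

Condition 4 is the substantive one. It allows both noise and misspecification, but bounds their effect at each input. If it could be replaced by a bound on the average, the case $s=1$ would learn conjunctions agnostically in polynomial time, and hence would learn DNF formulas [14].

For very large degrees, replace each feature $x_j$ by the features $x_j^{2^i}$ for $0\le i\le\log_2d$. Every monomial then has exponents in $\{0,1\}$, and the running time becomes $(p\log_2(2d))^{O(m)}$.

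#### 3.2.2 Ratio-Isolate: Features and Terms

A predictor does not by itself explain a program. To recover the model, we strengthen Condition 4 to a regression assumption.

5. For some $f\in\mathcal F(s,d)$, some constant $\lambda$ and all $z\in[-1,1]$, we have $\mathbb E[\ell(z,Y)\mid X]=(z-f(X))^2+\lambda$.

This holds for the squared loss when the noise has conditional mean zero and constant conditional variance. Section 4 gives other cases. Let $S$ be the set of features that occur in (1), and let $X_{-j}$ be $X$ with feature $j$ deleted.

**Theorem 3.3.** *Assume Conditions 1–3 and 5. Suppose that $\mathbb E\operatorname{Var}(f(X)\mid X_{-j})\ge\gamma$ for every $j\in S$, where $\gamma\in(0,1]$ is known. Put $m=s\log_2(2sB/\gamma)$. Then $S$ can be recovered exactly, with probability at least $0.9$, from $(2d)^{O(m)}\log^2p$ samples in time $(2pd)^{O(m)}$.*

**Remark.** This is a counterpart of the selection theorem in [11], for our class of responses and at a higher computational cost. Its only design condition is qualitatively necessary. If the expected conditional variance vanishes, then $f(X)$ is almost surely a function of the other features.

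To find the terms themselves, let $T_j$ multiply coordinate $j$ by $e^{-\delta}$. We assume the following, with known $s$, $\gamma\in(0,1]$, $\delta\in(0,1/d]$ and $\Lambda\ge1$.

6. $f=\sum_{i=1}^sc_ix^{\alpha_i}$, with distinct $\alpha_i$, $\sum_i|c_i|\le1$ and $\|c_iX^{\alpha_i}\|\ge\gamma$ for every $i$.
7. $\Pr(T_jX\in A)\le\Lambda^2\Pr(X\in A)$ for every $j$ and every measurable set $A$.

Condition 7 holds for any density on the cube that is bounded above and below. It also holds with $\Lambda^2=e$ when $X_j=Z_je^{-\delta E_j}$. Here $Z\in[0,1]^p$ is arbitrary, and the $E_j$ are standard exponentials independent of each other and of $Z$. Thus a small relative jitter suffices.

Define the filters

$$\Delta_{j,l}\,g=g\circ T_j-e^{-\delta l}g,\qquad 1\le j\le p,\quad 0\le l\le d,$$

where $l$ is an integer. The filter $\Delta_{j,l}$ kills exactly the monomials in which $x_j$ has exponent $l$. Put $\nu=\delta/(2e\Lambda)$ and $\mu=\nu^{2s}\gamma$.

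---

**Algorithm 2** Ratio-Isolate

**Input:** samples, loss $\ell$, and $s,d,B,\gamma,\delta,\Lambda$

**Output:** a polynomial $\hat f$ with at most $s$ terms

1. Run Ratio-Peel with $\epsilon=\mu^2/320$ to obtain $h$.
2. For every product $\Pi$ of $s-1$ filters, form an exponent vector. Its $j$-th entry is the $l$ minimizing the empirical mean of $(\Delta_{j,l}\Pi h)^2$ on a fresh batch of inputs. Collect these vectors in a list $\mathcal L$.
3. On another fresh batch, minimize the empirical mean of $(h-F)^2$ over polynomials $F$ with at most $s$ exponents from $\mathcal L$ and absolute coefficient sum at most one. Return the minimizer.

---

**Theorem 3.4.** *Assume Conditions 1–3 and 5–7, and put $m=s^2\log_2(2\Lambda/\delta)+s\log_2(2B/\gamma)$. Ratio-Isolate uses $(2d)^{O(m)}\log p$ samples and time $(2pd)^{O(m)}$. With probability at least $0.9$, its output has exactly the monomials of $f$, and every coefficient has relative error at most $\nu$.*

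For example, fix $s$, $B$ and $\Lambda$, and let $\delta$ and $\gamma$ be inverse polynomials in $d$. Exact recovery then has exponent $O(\log d)$, in place of the exponent $d$ of the full expansion.

## 4 Evaluation of the Guarantees

We now apply the theorems to specific error models and compare the exponent with upper and lower bounds. The evaluation is theoretical, and we report no experiments.

**Prediction Error.** Suppose that $\mathbb E[Y\mid X]=f(X)$ with $f\in\mathcal F(s,d)$, and that $\mathbb E[Y^4\mid X]\le A^4$ with $A\ge1$. In each case below, expanding the loss verifies Condition 5, and Condition 3 holds with $B=8A^2$. Hence $\mathbb E\|h-f\|^2\le\epsilon$.

- *Constant unknown variance.* Use $\ell=(z-y)^2$.
- *Multiplicative noise.* If $\operatorname{Var}(Y\mid X)=vf(X)^2$ with $v$ known, use $\ell=(z-y)^2-vy^2/(1+v)$.
- *Arbitrary variance, with each input timed twice.* For conditionally independent measurements $Y$ and $Y'$, use $\ell=(z-y)(z-y')$.

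The accuracy measure of [11] is the relative error $|z-y|/y$. If $Y\ge\tau$ with $\tau\in(0,1]$, it satisfies Conditions 2 and 3 with $B=2/\tau$. Suppose that some model in $\mathcal F(s,d)$ has expected relative error at most $7\%$ at every input. Then Ratio-Peel achieves mean relative error at most $7\%+\epsilon$, with exponent $O(s\log(2s/(\tau\epsilon)))$. The range of execution times enters the exponent only through its logarithm.

**Comparisons to Earlier Methods.** The following table concerns sums of $s$ monomials.

| Method | Feature distribution | Exponent of $p$ |
|---|---|---|
| LASSO on the full expansion | arbitrary on the cube | $d$ |
| Low-degree regression [13] | arbitrary on the cube | about $\sqrt d$ |
| Andoni et al. [3] | independent uniform or Gaussian | $O(1)$, with a factor depending on $d$ |
| Ratio-Peel, under Condition 4 | arbitrary on the cube | $O(s\log(2sB/\epsilon))$ |

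The gain is for high degree. At the degree $d=3$ used in the experiments of [11], the full expansion is cheaper. The first two methods also tolerate more general noise. Finally, our sample size is far above the information-theoretic one, and the predictor of Theorem 3.2 is not itself sparse.

**Optimality of the Exponent.** A statistical query algorithm sees the data only through expectations of functions with values in $[-1,1]$, each answered within a tolerance $\zeta$. For bounded losses, Ratio-Peel can be run in this way, by replacing each $\Gamma_t$ with an estimate of its mean. The standard parity argument [7] gives the following bound.

**Proposition 4.1.** *Let $1\le k\le p$ and $Y=f(X)+\xi$, where $\xi$ is independent of $X$ and has any fixed law. Suppose that an algorithm making $Q$ queries of tolerance $\zeta$ achieves $\mathbb E\|h-f\|^2\le\epsilon$ for every $f\in\mathcal F(s,d)$ and every distribution on the cube. Then $Q/\zeta^2+1\ge\frac12\binom pk$ in each of these cases:*

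*(a) $s\ge k$ and $\epsilon\le1/4$;*

*(b) $s\ge\log_2(k+1)$, $d\ge k^2$ and $\epsilon\le30^{-2k}/4$.*

*The hard functions in (b) are also sums of $k+1$ monomials with absolute coefficient sum at most one.*

For large $p$, part (a) shows that at constant accuracy our exponent $O(s\log s)$ is optimal for $\mathcal F(s,d)$ up to the factor $\log s$. Part (b) shows that the exponent must be $\Omega(\log(1/\epsilon))$, already when $s$ is of order $\log\log(1/\epsilon)$ and $d$ is of order $\log^2(1/\epsilon)$.

## 5 Conclusion

We showed that the degree of a bounded sparse polynomial need not appear in the exponent of the learning time. This holds for every distribution of features in $[0,1]$, provided that the expected loss of the polynomial is bounded at each input. Under the identifiability conditions of Section 3.2.2, the features and the terms can be recovered as well.

Two questions remain open. One is the gap between our exponent $s\log(s/\epsilon)$ and the lower bounds $s$ and $\log(1/\epsilon)$. The other is the case of one measurement per input with arbitrary varying noise variance. There our theorem bounds the risk by the largest conditional variance plus $\epsilon$, and not by the average variance plus $\epsilon$.

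## Supplementary Material

### A Proof of Lemma 3.1

Let $P(t)=\sum_{l=0}^rt^l/l!$. For $k>r$, the coefficient of $t^k$ in $e^tP(t)$ is

$$\frac1{k!}\sum_{l\le r}\binom kl\ge\frac{2^r}{k!}.$$

Hence $e^t-P(t)\le2^{-r}e^tP(t)$ for $t\ge0$, which gives

$$0\le1/P(t)-e^{-t}\le2^{-r}.$$

Put $t_i=r\sum_j\alpha_{ij}u_j$ and $q_i=1/P(t_i)\in(0,1]$. If every feature in the support of $\alpha_i$ is at least $e^{-r}$, then $e^{-t_i}=x^{\alpha_i}$. Otherwise both numbers lie in $[0,e^{-r}]$. In either case $|q_i-x^{\alpha_i}|\le2\cdot2^{-r}$.

Since $G$ is multi-affine,

$$G(q)=\sum_{\omega\in\{0,1\}^s}G(\omega)\prod_{\omega_i=1}q_i\prod_{\omega_i=0}(1-q_i). \tag{3}$$

Thus $|G|\le1$ on $[0,1]^s$, and each partial derivative is at most $2$ in absolute value. It follows that $|G(q)-f(x)|\le4s2^{-r}$.

Now define polynomials in $u$ by

$$R=\prod_iP(t_i),\qquad R_\omega=\prod_{\omega_i=0}(P(t_i)-1),\qquad A_\pm=\sum_\omega\frac{1\pm G(\omega)}2R_\omega .$$

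All of them have nonnegative coefficients and degree at most $m$. We have $A_++A_-=\sum_\omega R_\omega=R\ge1$. Multiplying (3) by $R$ gives $A_+-A_-=R\,G(q)$.

The sum of the coefficients of $R$ is

$$W=\prod_iP(r|\alpha_i|)\le(d^re^r)^s=K.$$

Let $\theta^*_{a,\pm}$ be the coefficient of $u^a$ in $A_\pm$, divided by $W$. This is a probability vector, with $D_{\theta^*}=R/W\ge1/K$ and $N_{\theta^*}/D_{\theta^*}=G(q)$. ∎

### B Proof of Theorem 3.2

By Condition 3, $|\mathbb E[\ell(z,Y)\mid X]|\le B$, so we may assume $\lambda\in[-B,B]$. Fix a grid point $\lambda_0\in[\lambda,\lambda+\epsilon_0]$ and write $\tilde\ell=\ell-\lambda_0-2\epsilon_0$. Then $|\tilde\ell(z,y)|\le b(y)+3B$.

Write $g_\theta=N_\theta/D_\theta$, and abbreviate $g_t=g_{\theta_t}$ and $D_t=D_{\theta_t}$. Every entry of $\theta_t$ is positive and $u^0=1$, so $D_t>0$. Also $\kappa\le1$ by (2), so $1=w_1\ge w_2\ge\dots\ge0$.

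**The output is a convex combination.** Put $\pi_t=\kappa w_tD_t=w_t-w_{t+1}$. Then

$$h_{n+1}=\sum_{t\le n}\pi_tg_t+w_{n+1}\cdot0,\qquad\sum_{t\le n}\pi_t+w_{n+1}=1 .$$

In particular, $|h_{n+1}|\le1$. Let $(X,Y)$ be a fresh pair. By convexity and $\mathbb E[\tilde\ell(0,Y)\mid X]\le4B$,

$$\mathbb E\,\tilde\ell(h_{n+1}(X),Y)\le\sum_t\mathbb E\big[\pi_t(X)\tilde\ell(g_t(X),Y)\big]+4B\,\mathbb E\,w_{n+1}(X). \tag{4}$$

**The gradient bounds the weighted loss.** Let $z=g_t(X_t)$, and evaluate all functions at $X_t$. For any $\theta$ with $D_\theta>0$,

$$\langle\Gamma_t,\theta\rangle=w_tD_\theta\big[\tilde\ell(z,Y_t)+(g_\theta-z)\ell'(z,Y_t)\big]\le w_tD_\theta\,\tilde\ell(g_\theta,Y_t),$$

with equality at $\theta=\theta_t$. The functions $w_t$, $D_t$ and $g_t$ depend only on earlier samples. Therefore

$$\kappa\,\mathbb E\langle\Gamma_t,\theta_t\rangle=\mathbb E\big[\pi_t(X)\tilde\ell(g_t(X),Y)\big]. \tag{5}$$

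Take $\theta^*$ from Lemma 3.1. The loss is $b(y)$-Lipschitz in $z$, and $4sB2^{-r}\le\epsilon_0$. So Condition 4 gives $\mathbb E[\tilde\ell(g_{\theta^*}(X),Y)\mid X]\le-\epsilon_0$. This inequality holds at each input, so it survives multiplication by the weight $w_tD_{\theta^*}$. Using $D_{\theta^*}\ge1/K$ and $w_t\ge w_{n+1}$, we obtain

$$\mathbb E\langle\Gamma_t,\theta^*\rangle\le-\frac{\epsilon_0}K\,\mathbb E\,w_{n+1}(X). \tag{6}$$

**Regret.** Let $Z_t$ be the normalizing constant in the update of $\theta_t$. Hoeffding's lemma gives

$$\log Z_t\le-\beta\langle\Gamma_t,\theta_t\rangle+\tfrac12\beta^2\|\Gamma_t\|_\infty^2 .$$

On the other hand,

$$\prod_tZ_t=\frac1{2M}\sum_{a,\pm}e^{-\beta\sum_t\Gamma_t(a,\pm)}\ge\frac1{2M}e^{-\beta\sum_t\langle\Gamma_t,\theta^*\rangle}.$$

Since $\|\Gamma_t\|_\infty\le3b(Y_t)+3B$, we have $\mathbb E\|\Gamma_t\|_\infty^2\le36B^2$. Combining these bounds,

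$$\mathbb E\sum_t\langle\Gamma_t,\theta_t-\theta^*\rangle\le\frac{\log(2M)}\beta+18\beta nB^2\le9B\sqrt{n\log(2M)}. \tag{7}$$

Multiply (7) by $\kappa$. Because $\kappa n\epsilon_0/K=4B$, equations (5) and (6) show that the resulting left side is at least the right side of (4). Hence

$$\mathbb E\,\tilde\ell(h_{n+1}(X),Y)\le\frac{36B^2K}{\epsilon_0}\sqrt{\frac{\log(2M)}n}\le\epsilon_0 .$$

This candidate therefore has expected risk at most $\lambda_0+3\epsilon_0\le\lambda+4\epsilon_0$.

**Validation and cost.** There are $J\le4B/\epsilon_0$ candidates. Given the first $n$ samples, each validation average has variance at most $B^2/n$. The largest validation error thus has expectation at most $B\sqrt{J/n}\le\epsilon_0$. The selected predictor has expected risk at most $\lambda+6\epsilon_0=\lambda+\epsilon$.

Evaluating $w_t$ or $h_t$ at one point costs $O(nM)$, so the total time is $O(Jn^2M)$. The stated bounds follow from (2), $M\le(p+1)^m$ and $B/\epsilon\le2^m$. ∎

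### C Proof of Theorem 3.3

Under Condition 5, the risk of any predictor $g$ with values in $[-1,1]$ is $\lambda+\|g-f\|^2$.

For each $j\in\{1,\dots,p\}$, run Ratio-Peel with feature $j$ deleted and $\epsilon=\gamma/10$. Also run it with no feature deleted, and label this case $j=0$. Repeat on $J=\lceil\log_2(40(p+1))\rceil$ independent batches, sharing each batch among all $j$.

If $j\notin S$, including $j=0$, Theorem 3.2 applies. By Markov's inequality, each run then has excess risk at most $\gamma/5$ with probability at least $1/2$. So with probability at least $39/40$, every such $j$ has a successful run. If $j\in S$, every function of $X_{-j}$ has excess risk at least $\mathbb E\operatorname{Var}(f(X)\mid X_{-j})\ge\gamma$.

Estimate all $(p+1)J$ risks on fresh data by medians of block means. The losses have variance at most $B^2$. Hence $O(B^2\gamma^{-2}\log p)$ samples give accuracy $\gamma/10$ for all of them, with probability at least $39/40$.

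Let $\hat R_j$ be the smallest estimate among the runs labeled $j$. On the two events above,

$$\hat R_j-\lambda\in[-0.1\gamma,\ 0.3\gamma]\quad(j\notin S),\qquad\hat R_j-\lambda\ge0.9\gamma\quad(j\in S).$$

Thus $S=\{j:\hat R_j-\hat R_0>\gamma/2\}$. The sample and time bounds follow from Theorem 3.2. ∎

### D Proof of Theorem 3.4

**Isolating a term.** Condition 7 gives $\|g\circ T_j\|\le\Lambda\|g\|$, and hence $\|\Delta_{j,l}g\|\le2\Lambda\|g\|$. For a monomial whose exponents are at most $d$,

$$\Delta_{j,l}\,x^\alpha=(e^{-\delta\alpha_j}-e^{-\delta l})\,x^\alpha .$$

The multiplier is zero if $l=\alpha_j$. Otherwise its absolute value is at least $\rho=\delta/e$, because $\delta d\le1$.

Let $F$ have $k$ distinct terms with exponents at most $d$, and let $cx^\alpha$ be one of them. For each other term $c'x^{\alpha'}$, choose $j$ with $\alpha'_j\ne\alpha_j$ and take the filter $\Delta_{j,\alpha'_j}$. The product $\Pi$ of these $k-1$ filters satisfies

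$$\Pi F=\eta\,cx^\alpha,\qquad|\eta|\ge\rho^{k-1}. \tag{8}$$

Since $\nu=\rho/(2\Lambda)$, it follows that

$$\|cX^\alpha\|\le\nu^{-(k-1)}\|F\|. \tag{9}$$

**Accuracy of the estimates.** By Theorem 3.2 and Markov's inequality, $\|h-f\|\le\mu/4$ with probability at least $0.95$.

Give each fresh batch $C\,16^s\mu^{-4}s\log(2pd)$ inputs, for a large absolute constant $C$. We have $|\Delta_{j,l}\Pi h|\le2^s$ and $|\mathcal L|\le(p(d+1))^{s-1}$. By Hoeffding's inequality, the following holds with probability at least $0.95$. Every empirical mean in Step 2 is accurate within $\mu^2/32$, and so is every empirical inner product among $h$ and the listed monomials in Step 3. We work on these events.

**The list contains every term.** Fix $i$, and take $\Pi$ from (8) for the $i$-th term of $f$. Put $\chi=\rho^s\gamma\ge\mu$. For all $j$ and $l$,

$$\|\Delta_{j,l}\Pi(h-f)\|\le(2\Lambda)^s\mu/4\le\chi/4 .$$

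The norm $\|\Delta_{j,l}\Pi f\|$ is zero when $l=\alpha_{ij}$, and at least $\chi$ otherwise. So $\|\Delta_{j,l}\Pi h\|^2$ is at most $\chi^2/16$ for the correct $l$, and at least $9\chi^2/16$ for every other $l$. The empirical minimizer is therefore correct for every $j$, and $\alpha_i\in\mathcal L$.

**The final fit is exact.** For every feasible $F$ in Step 3, the empirical value of $\|h-F\|^2$ is accurate within $4\cdot\mu^2/32=\mu^2/8$. Since $f$ is feasible,

$$\|h-\hat f\|^2\le\mu^2/16+\mu^2/4<9\mu^2/16 .$$

Hence $\|\hat f-f\|<\mu$.

The difference $\hat f-f$ has at most $2s$ terms. Let $\hat c_i$ be the coefficient of $x^{\alpha_i}$ in $\hat f$. By (9),

$$\|(\hat c_i-c_i)X^{\alpha_i}\|\le\nu^{-(2s-1)}\mu=\nu\gamma\le\nu\|c_iX^{\alpha_i}\| .$$

Thus $|\hat c_i-c_i|\le\nu|c_i|$, and in particular $\hat c_i\ne0$. As $\hat f$ has at most $s$ terms, it has no others.

Step 3 solves at most $(|\mathcal L|+1)^s$ convex quadratic programs in at most $s$ variables. Finally, $s\log(2sB/\mu)=O(m)$, so Theorem 3.2 gives the stated costs. ∎

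### E Proof of Proposition 4.1

In each case, we take $X$ uniform on $\{q,1\}^p$ for some $q<1$. For each $k$-set $I$, let $\chi_I$ be $-1$ raised to the number of $j\in I$ with $X_j=q$. These functions are orthonormal. We exhibit $c>0$ with $\epsilon\le c^2/4$ such that every $c\chi_I$ agrees on the support of $X$ with a member of $\mathcal F(s,d)$.

For (a), take $q=0$, $c=1$ and $f=(-1)^k\prod_{j\in I}(1-2x_j)$.

For (b), take $q=e^{-1/k}$ and $w=\prod_{j\in I}x_j$. Let $H$ be the polynomial of degree at most $k$ with $H(q^i)=(-1)^i$ for $0\le i\le k$. Since $|q^i-q^{i'}|\ge|i-i'|/(ek)$, Lagrange interpolation bounds its absolute coefficient sum by

$$\sum_{i=0}^k\frac{(2ek)^k}{i!\,(k-i)!}=\frac{(4ek)^k}{k!}\le(4e^2)^k<30^k .$$

Take $c=30^{-k}$ and $f=cH(w)$. This is a sum of $k+1$ monomials with absolute coefficient sum at most one. Writing the exponents in binary makes it a bounded multi-affine function of the $\lceil\log_2(k+1)\rceil$ monomials $w,w^2,w^4,\dots$, each of degree at most $k^2$.

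Now consider a query $\phi$, and put

$$\phi_\pm(x)=\tfrac12\,\mathbb E\big[\phi(x,c+\xi)\pm\phi(x,-c+\xi)\big].$$

Under the target $c\chi_I$, the expectation of the query is $\mathbb E\phi_++\mathbb E[\chi_I\phi_-]$. By Bessel's inequality, the answer $\mathbb E\phi_+$ is within tolerance for all but at most $\zeta^{-2}$ sets $I$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random seed. For all but at most $Q/\zeta^2$ sets, the algorithm sees the same answers and returns the same $h$. Distinct targets are at distance $\sqrt2\,c$, so $\|h-c\chi_I\|^2<c^2/2$ holds for at most one of these sets. By Markov's inequality, the assumed guarantee requires this inequality to hold with probability at least $1/2$ for each $I$. Averaging over $I$ gives $Q/\zeta^2+1\ge\frac12\binom pk$. ∎
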